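\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\oN}{\mathcal N}
\newcommand{\oP}{\mathcal P}
\newcommand{\oL}{\mathcal L}
\newcommand{\oR}{\mathcal R}
\newcommand{\SL}{S_{\mathcal L}}
\newcommand{\SR}{S_{\mathcal R}}
\DeclareMathOperator{\dist}{\mathbf{d}}

\title{A Short Proof of Dominance in Partizan Subtraction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a partizan subtraction game, Left and Right take turns removing tokens from a heap, each from a private set of allowed amounts, and a player with no move loses. Duch\^ene, Heinrich, Nowakowski and Parreau studied the sets $\{a,b\}$ for Left and $\{c,d\}$ for Right, with $a<b<c<d$. They proved that Left wins on all large heaps when $(c,d)$ is far enough from finitely many explicit lines. We give a short proof of their theorem, made of one induction and one rounding step. It also gives a smaller distance threshold. The induction applies to any finite set of moves for Right that satisfies a gap condition on sums, and under this condition we obtain the whole outcome sequence.
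\end{abstract}

\section{Introduction}

The study of partizan subtraction games goes back to Fraenkel and Kotzig~\cite{FK}. Such a game is given by a pair $(\SL,\SR)$ of nonempty finite sets of positive integers, and a position is a heap of $n\ge 0$ tokens. The players alternate. Left removes a number of tokens that lies in $\SL$, Right removes a number that lies in $\SR$, and whoever cannot move loses.

The \emph{outcome} of $n$ is $\oL$ (resp.\ $\oR$) if Left (resp.\ Right) wins no matter who starts, $\oN$ if the first player wins, and $\oP$ if the second player wins. All outcomes can be read from the single set
\[
X=\{n\ge 0 : \text{Left loses when she moves first on } n\}.
\]
Indeed, Right wins moving first exactly when he can move into $X$, that is, on $X+\SR=\{n+y: n\in X,\ y\in \SR\}$. The game is \emph{ultimately $\oL$}, or Left \emph{strongly dominates}, if every large enough heap has outcome $\oL$. This happens if and only if $X$ is finite.

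Fraenkel and Kotzig proved that the outcome sequence is ultimately periodic, and gave the first families of games with dominance. Duch\^ene, Heinrich, Nowakowski and Parreau~\cite{DHNP} then showed that a fixed pair of moves dominates most other pairs. The possible exceptions lie near the following sets, each of which is contained in finitely many lines.

\begin{definition}[\cite{DHNP}]\label{def:T}
For an integer $z\ge 0$ and a real number $\alpha\ge 1$, let
\[
T_{z,\alpha}=\{(x-z,\,y-z) : x,y \text{ positive integers},\ \gcd(x,y)\ge \max(x,y)/\alpha\}.
\]
We write $\dist(p,T)$ for the distance in the $1$-norm from a point $p$ to a set $T$.
\end{definition}

\begin{theorem}[Duch\^ene, Heinrich, Nowakowski and Parreau~\cite{DHNP}]\label{thm:main}
Let $a<b<c<d$ be positive integers, let $A=\lceil \frac{a}{b-a}\rceil+1$, and let $z\in\{a,b\}$. If
\[
\dist((c,d),T_{z,A})\ge 2A(a+2b),
\]
then the game $(\{a,b\},\{c,d\})$ is ultimately $\oL$.
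\end{theorem}

This is Theorem~26 of~\cite{DHNP} (we use the numbering of the arXiv version), where $b<c<d$ is a standing assumption of the section. It is stated there with $z=a$ and proved with $z=b$, so we treat both.

The original proof introduces two doubly indexed families of intervals, meant to be the $\oP$-positions and the $\oN$-positions. It establishes five properties of these intervals, two of them through a case analysis that rests on B\'ezout's identity, and then checks the three outcomes $\oP$, $\oN$ and $\oL$ by induction. We know of no other proof. The survey of Larsson and Saha~\cite{LS} discusses~\cite{DHNP} briefly, and the recent dominance results of Dargad and Larsson~\cite{DL} concern sets of consecutive integers.

Our proof uses only an upper bound on $X$. We write a position of $X$ as a sum of numbers $a+y$, with $y\in\SR$, plus a remainder. Left's move $a$ shows that the remainder stays below $a$, and her move $b$ shows that it is at least $b-a$ times the number of terms. So the number of terms is bounded. There are no intervals to keep apart, and no winning strategy for Right has to be found. Three ingredients come from~\cite{DHNP}: counting the tokens removed in a round, relating small linear combinations to the sets $T_{z,\alpha}$, and the intervals of $\oP$-positions, of which formula~\eqref{eq:form} below is a rewriting. The new step is the comparison of two remainders, which replaces the analysis of the intervals.

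Section~\ref{sec:spread} contains the induction, for a set $\SR$ of any size that satisfies a gap condition. Section~\ref{sec:two} derives this condition from the distance hypothesis, which completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:more} is not needed for that proof. It describes the outcome sequence under the gap condition, and shows that a fixed $\SL$ with at least two moves dominates almost all sets of any given size.

\section{When $\SR$ is spread}\label{sec:spread}

Let $\SL=\{a,b\}$ with $a<b$, and put
\[
k=b-a,\qquad m=\lceil a/k\rceil .
\]
Thus an integer $t$ satisfies $tk<a$ if and only if $t<m$.

\begin{definition}\label{def:spread}
Let $\Sigma_t$ be the set of sums $(a+y_1)+\dots+(a+y_t)$ with $y_1,\dots,y_t\in\SR$, repetitions being allowed. In particular $\Sigma_0=\{0\}$. Let $\Sigma=\Sigma_0\cup\dots\cup\Sigma_m$. We say that $\SR$ is \emph{spread} if any two distinct elements of $\Sigma$ differ by at least $b$.
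\end{definition}

\begin{lemma}\label{lem:key}
If $\SR$ is spread, then every $n\in X$ can be written, for some $t\ge 0$, as
\begin{equation}\label{eq:form}
n=s+r\qquad\text{with } s\in\Sigma_t \text{ and } tk\le r<a .
\end{equation}
In particular, the game $(\{a,b\},\SR)$ is ultimately $\oL$.
\end{lemma}

\begin{proof}
Note that~\eqref{eq:form} forces $t<m$. Hence only finitely many integers have this form, and the last statement follows from the first.

We use induction on $n\in X$. If $n<a$, take $t=0$ and $r=n$. Otherwise Left can remove $a$, and Right has a reply $y\in\SR$ with $n-(a+y)\in X$. Write this position as in~\eqref{eq:form} and add $a+y$ to the sum. This gives
\[
n=s+r\qquad\text{with } s\in\Sigma \text{ and } 0\le r<a .
\]
Since $0$ and $a+y$ are both in $\Sigma$, we have $n\ge a+y\ge b$. So Left can also remove $b=a+k$, and Right has a reply $y'\in\SR$ with $n-(a+y')-k\in X$. Write this position as in~\eqref{eq:form}, then add $a+y'$ to the sum and $k$ to the remainder. This gives, for some $t\le m$,
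\[
n=s'+r'\qquad\text{with } s'\in\Sigma_t \text{ and } tk\le r'<b .
\]
Now $|s-s'|=|r-r'|<b$, so $s=s'$ because $\SR$ is spread. Therefore $r'=r<a$, and $n=s'+r'$ has the form~\eqref{eq:form}.
\end{proof}

\section{When Right has two moves}\label{sec:two}

We keep the same notation and take $\SR=\{c,d\}$. A small gap in $\Sigma$ then puts $(c,d)$ close to $T_{a,m}$.

\begin{lemma}\label{lem:round}
Let $c,d>b$. If two elements of $\Sigma$ differ by $e$, with $0<e<a+b$, then
\[
\dist((c,d),T_{a,m})<2m+e .
\]
\end{lemma}

\begin{proof}
Put $C=c+a$ and $D=d+a$. Then $e$ is an integer combination of $C$ and $D$ with coefficients in $[-m,m]$. As $0<e<\min(C,D)$, one coefficient is positive and the other is negative. By symmetry in $c$ and $d$, we may assume that $e=uC-vD$ with $1\le u,v\le m$. For $g=\lceil C/v\rceil$ we have
\[
0\le gv-C<v \qquad\text{and}\qquad 0<gu-D=\frac{u(gv-C)+e}{v}<u+e .
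\]
So the point $(gv-a,\,gu-a)$ is at distance less than $2m+e$ from $(c,d)$. It lies in $T_{a,m}$, since $\gcd(gv,gu)\ge g\ge\max(gv,gu)/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $A=m+1$, so $T_{a,m}\subseteq T_{a,A}$. Moreover, $T_{b,A}$ is the translate of $T_{a,A}$ by $(-k,-k)$. If two distinct elements of $\Sigma$ differed by less than $a+b$, Lemma~\ref{lem:round} would give
\[
\dist((c,d),T_{z,A})<2m+(a+b)+2k<2A+3b<2A(a+2b),
\]
contrary to the hypothesis. Hence distinct elements of $\Sigma$ differ by at least $a+b$. In particular $\{c,d\}$ is spread, and Lemma~\ref{lem:key} applies.
\end{proof}

Only gaps $e<b$ have to be excluded, so the two lemmas give a smaller threshold, with $m$ in place of $A$.

\begin{corollary}
If $a<b<c<d$ and $\dist((c,d),T_{a,m})\ge 2m+b$, then the game $(\{a,b\},\{c,d\})$ is ultimately $\oL$.
\end{corollary}

\begin{remark}
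The assumption $c>b$ in Theorem~\ref{thm:main} cannot simply be dropped. In $(\{1,3\},\{1,d\})$ with $d$ odd, the outcomes alternate between $\oP$ and $\oN$, although the distance hypothesis holds for large $d$. If one allows $x=0$ or $y=0$ in Definition~\ref{def:T}, then the distance hypothesis becomes stronger and itself implies $c,d>b$ and $c\ne d$. So that reading of~\cite{DHNP} is also covered.
\end{remark}

\section{Outcome sequences and larger sets}\label{sec:more}

\subsection{Case $|\SL|=2$}

The proof in~\cite{DHNP} also determines the outcome of every position. This information can be recovered here, because the converse of Lemma~\ref{lem:key} holds.

\begin{theorem}\label{thm:sequence}
Let $\SL=\{a,b\}$ with $a<b$, let $\SR$ be spread, and let $M=\max\SR$.
\begin{enumerate}
\item The set $X$ consists exactly of the integers of the form~\eqref{eq:form}.
\item The largest position whose outcome is not $\oL$ is $m(a+M)-1$.
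\item If distinct elements of $\Sigma$ also differ by at least $2a$, then the outcome is $\oP$ on $X$, it is $\oN$ on $X+\SR$, and it is $\oL$ elsewhere.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item One inclusion is Lemma~\ref{lem:key}. For the other, let $n=s+r$ be as in~\eqref{eq:form} and use induction on $t$. If $t=0$, Left has no move. Otherwise $s=s_0+(a+y)$ with $s_0\in\Sigma_{t-1}$ and $y\in\SR$. Right answers either move of Left by removing $y$. This leaves $s_0+r$ or $s_0+(r-k)$, and both are nonnegative and have the form~\eqref{eq:form} for $t-1$.

\item By the first item, $\max X=(m-1)(a+M)+a-1$. The positions whose outcome is not $\oL$ form the set $X\cup(X+\SR)$, whose largest element is $\max X+M$.

\item It is enough to show that $X$ and $X+\SR$ are disjoint. Suppose that $s+r=s'+r'+y$, where $s+r$ and $s'+r'$ are as in~\eqref{eq:form} and $y\in\SR$. Then $s'+(a+y)$ and $s$ are elements of $\Sigma$ whose difference is $a+r-r'$. This number is strictly between $0$ and $2a$, a contradiction.\qedhere
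\end{enumerate}
\end{proof}

Under the hypothesis of Theorem~\ref{thm:main}, we saw that the gaps of $\Sigma$ are at least $a+b>2a$, so all three items apply. The $\oP$-positions are then the integers $i(b+d)+j(b+c)+h$ with $i,j\ge 0$ and $0\le h<a-(i+j)k$, as found in~\cite{DHNP}. The next example shows that Lemma~\ref{lem:key} also reaches games in which the two families of intervals of~\cite{DHNP} overlap.

\begin{example}
In the game $(\{3,4\},\{5,9\})$ we have $m=3$, and every element of $\Sigma$ is a multiple of $4$. So $\{5,9\}$ is spread, although $(5,9)\in T_{3,3}$. We get
\[
X=\{0,1,2,9,10,13,14,18,22,26\}.
\]
The position $9$ has outcome $\oR$, and every position $n\ge 36$ has outcome $\oL$.
\end{example}

\begin{remark}
In general, the gap $b$ in Definition~\ref{def:spread} cannot be lowered to $b-1$. For the game $(\{1,b\},\{c,c+b-1\})$ with $c>b$, we have $\Sigma=\{0,\,c+1,\,c+b\}$. Right can complete each move of Left to a total of $b+c$, as in~\cite[Lemma~16]{DHNP}, so $X$ contains every multiple of $b+c$.
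\end{remark}

\subsection{General case}

By~\cite[Corollary~13]{DHNP}, there are arbitrarily large sets that are dominated by a set of size two. Since Lemma~\ref{lem:key} does not restrict $|\SR|$, it shows that this is the typical situation.

\begin{corollary}
Fix a set $\SL$ with $|\SL|\ge 2$ and an integer $q\ge 1$. As $N\to\infty$, the game $(\SL,\SR)$ is ultimately $\oL$ for all but $O(N^{q-1})$ of the $\binom{N}{q}$ sets $\SR\subseteq\{1,\dots,N\}$ of size $q$.
\end{corollary}

\begin{proof}
Choose $a<b$ in $\SL$. A winning strategy for Left in $(\{a,b\},\SR)$ still wins in $(\SL,\SR)$, so by Lemma~\ref{lem:key} it is enough to count the sets $\SR=\{y_1,\dots,y_q\}$ that are not spread. Each of them satisfies an equation
\[
u_1(a+y_1)+\dots+u_q(a+y_q)=e
\]
with integers $|u_i|\le m$ and $0<e<b$. There are fewer than $b(2m+1)^q$ such equations. Since $e\neq 0$, an equation that has a solution has some $u_i\ne 0$, and so it has at most $N^{q-1}$ solutions in $\{1,\dots,N\}^q$.
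\end{proof}

\begin{thebibliography}{9}

\bibitem{DL}
A.~Dargad and U.~Larsson,
Partizan subtraction with full and truncated support,
arXiv:2607.27989 (2026).

\bibitem{DHNP}
E.~Duch\^ene, M.~Heinrich, R.~J.~Nowakowski and A.~Parreau,
Partizan subtraction games,
\emph{Integers} 21B (2021), \#A8; arXiv:2101.01595.

\bibitem{FK}
A.~S.~Fraenkel and A.~Kotzig,
Partizan octal games: partizan subtraction games,
\emph{International Journal of Game Theory} 16 (1987), 145--154.

\bibitem{LS}
U.~Larsson and I.~Saha,
A brief conversation about subtraction games (with an appendix by K.~Suetsugu),
in \emph{Games of No Chance 6}, MSRI Publications 71 (2025), 25--42; arXiv:2405.20054.

\end{thebibliography}

\end{document}
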